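# Tight Error Floors of Update Aware Device Scheduling for Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning (FL) in which a parameter server averages the $K$ largest of the model updates computed by $M$ wireless devices. Amiri, Gündüz, Kulkarni and Poor proposed such policies, but analyzed uniformly random scheduling in their place. We determine the worst-case error floor, that is, the long-run time-averaged optimality gap, of two of these policies. We assume smooth and strongly convex mini-batch losses with condition number $\kappa$, vanishing learning rates, and random sparsification with equal budgets. For the best-norm policy the floor is exactly

$$\frac{2\alpha^2\kappa}{1+2\alpha+\sqrt{1+4\alpha+4\alpha^2\kappa}}\,\Gamma,\qquad \alpha=\frac{M-K}{K},$$

where $\Gamma$ measures the heterogeneity of the mini-batch losses. For $K\ge3$, no deterministic, memoryless, scale-invariant and piecewise constant rule based on the norms has a smaller floor. We also determine the floor up to a universal constant, for all $M\ge3$, when the norms are compared only among the $K+r$ devices with the best channels. For fixed $K$ and $r\ge1$ and sufficiently many devices, it grows as $\kappa^{r/(2r+2)}\Gamma$.

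## I. Introduction

Federated learning (FL) lets edge devices train a common model without uploading their data [2]. When the devices share a wireless link to the parameter server (PS), only a few can be heard in each round, and it is natural to favor those with the largest updates.

This idea is developed in [1]. Its *best $l_2$-norm* (BN2) policy schedules the $K$ largest updates. Its *best channel-best $l_2$-norm* (BC-BN2) policy does so among the $K_c$ devices with the strongest channels. The convergence theorem of [1] assumes uniformly random scheduling, which is presented there as consistent with these policies. However, the schedule then depends on the updates being averaged, so the average is biased. This leaves open what can be guaranteed for the policies themselves.

Several works address related questions. Convergence under unbiased sampling is shown in [3]. In [7], devices are sampled according to their update norms, and the bias is removed by inverse-probability weights. The closest result to ours is [4]. For a general selection rule, it bounds the limiting gap by $\frac83\kappa\Gamma_0(\tilde\rho/\bar\rho-1)$, where $\Gamma_0$ is the heterogeneity of the devices and $\tilde\rho,\bar\rho$ are instance-dependent selection skews. This is an upper bound only. In [5], largest-norm selection is shown to converge under the assumption that the selected gradient is aligned with the global one. In [6], keeping the largest *losses* in a random batch is shown to minimize a rank-weighted loss, and we use the same rank weights. One-round examples in which weighting by norm rank is harmful appear in [8], and the different bias caused by local updates is studied in [9].

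In this paper, we find the worst-case error floor of BN2 in closed form, with explicit examples that approach it. We show that a broad class of norm-based rules cannot improve on it. We then find the floor of BC-BN2, and the limiting distance of its last iterate from the optimum, up to universal constants. To our knowledge, these are the first matching upper and lower bounds for either policy on heterogeneous data. The method behind the closed form, which pairs inequalities for smooth strongly convex functions with a piecewise quadratic example, follows the performance estimation literature [11].

*Notation:* We write $[i]=\{1,\dots,i\}$ and $x^+=\max\{x,0\}$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The letter $C$ denotes constants that may depend on the problem instance but not on time.

## II. System Model

### A. FL System

The goal is to minimize $F=\frac1M\sum_{m=1}^MF_m$ over $\mathbb R^d$, where $F_m$ is the average loss on the finite dataset of device $m$. In round $t$, every device starts from the global model $\theta(t)$ and takes $\tau$ gradient steps with learning rate $\eta(t)$. Each step uses an independent, uniformly drawn mini-batch, which may be the full dataset. We denote the resulting change in the local model by $\Delta_m(t)$.

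### B. Wireless Medium

We use the transmission model of the convergence analysis in [1]. The channel gains are i.i.d. $\mathcal{CN}(0,1)$ across devices and rounds. The $K$ scheduled devices, which form the set $\mathcal M(t)$, receive equal bit budgets. Each sends a uniformly random subset of its coordinates, and the rounding of these values is neglected. The PS sets

$$\theta(t+1)=\theta(t)+\frac1K\sum_{m\in\mathcal M(t)}P_m(t)\Delta_m(t),\tag{1}$$

where $P_m(t)$ is a diagonal $0/1$ matrix.

We use only one property of these matrices. Given the past, the current mini-batches and $\mathcal M(t)$, each has mean $\rho\mathbf I$ for a constant $\rho\in(0,1]$. This holds because the gains are exchangeable and the policies below use them only through the set of best channels.

## III. Device Scheduling Policies

Under BC-BN2, the $K_c$ devices with the best channels become *candidates*, where $K\le K_c\le M$. The candidates form a uniformly random set. The $K$ candidates with the largest $\|\Delta_m(t)\|$ are scheduled, with ties broken by index. The case $K_c=M$ is BN2, and $K_c=K$ is uniformly random scheduling. We define

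$$r=K_c-K,\qquad\alpha=r/K,\qquad\beta=1+\alpha=K_c/K .$$

Rank all $M$ devices by increasing update norm. Let $Kw_m$ be the probability that device $m$ is scheduled, given the past and the current mini-batches. The weights $w_m$ depend only on the ranks, are nondecreasing in rank, and satisfy

$$\sum\nolimits_m w_m=1,\qquad w_m\le\beta/M.\tag{2}$$

We also consider general *norm rules*. A norm rule is a fixed measurable map from $(\|\Delta_m(t)\|)_{m\in[M]}$ to a $K$-element subset of $[M]$. We require it to be invariant under positive scaling and piecewise constant, meaning locally constant around every point of a dense set. Examples are BN2, any other fixed choice of $K$ ranks, and BN2 with fixed device-dependent multipliers.

## IV. Convergence Analysis

### A. Preliminaries

**Assumption 1.** Every mini-batch loss is $L$-smooth and $\mu$-strongly convex. We set $\kappa=L/\mu$.

**Assumption 2.** The learning rates satisfy $0<\eta(t)\le1/L$, $\sum_t\eta(t)=\infty$ and $\sum_t\eta(t)^2<\infty$.

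With full batches, Assumption 1 is the smoothness and convexity assumption of [1]. We do not assume bounded gradients, although the gradients are bounded along the iterates in all our examples.

Let $\theta^*$ minimize $F$ and let $F^*=F(\theta^*)$. Let $F_{m,t}$ be the average of the $\tau$ mini-batch losses of device $m$ in round $t$. Similarly to [10], we define

$$\Gamma=F^*-\frac1M\sum\nolimits_{m}\mathbb E\big[\min F_{m,t}\big].$$

With full batches, $\Gamma$ equals the quantity $\Gamma_0=F^*-\frac1M\sum_m\min F_m$ used in [1], [3], [4]. In general, strong convexity gives $\Gamma_0\le\Gamma\le\Gamma_0+\sigma^2/(2\mu\tau)$, where $\sigma^2$ bounds the variance of a mini-batch gradient at the minimizer of $F_m$.

The *error floor* and the *limiting distance* of a run are

$$\mathcal E=\limsup_{T\to\infty}\frac{\sum_{t<T}\eta(t)\big(\mathbb E[F(\theta(t))]-F^*\big)}{\sum_{t<T}\eta(t)},\qquad \mathcal D=\limsup_{t\to\infty}\mathbb E\|\theta(t)-\theta^*\|^2 .$$

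The floor equals $\lim_t\mathbb E[F(\theta(t))]-F^*$ whenever this limit exists.

Fix the policy, $M$, $\tau$ and $\kappa$. Let $\mathcal E^{\rm w}$ and $\mathcal D^{\rm w}$ be the suprema of $\mathcal E/\Gamma$ and $\mu\mathcal D/\Gamma$. They are taken over all dimensions, datasets, batch sizes, initial models and learning rates that satisfy the assumptions and have $\Gamma>0$. Finally, we define

$$\phi=\frac{2\alpha^2\kappa}{1+2\alpha+\sqrt{1+4\alpha+4\alpha^2\kappa}},\qquad z=\alpha\sqrt\kappa .$$

### B. Convergence Results

All statements hold under Assumptions 1 and 2, for every $\tau\ge1$, $\kappa\ge1$ and $\rho\in(0,1]$.

**Theorem 1.** Every run of BC-BN2 satisfies $\mathcal E\le\phi\,\Gamma$. For BN2 with $1\le K<M$,

$$\mathcal E^{\rm w}=\phi .$$

If $K\ge2$, then for every $\varepsilon>0$ there is a full-batch instance in $\mathbb R^3$ with the following property. For all admissible learning rates, BN2 started at the origin converges almost surely to a point whose optimality gap is at least $(\phi-\varepsilon)\Gamma$.

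*Proof:* See Appendix A. ∎

**Theorem 2.** If $3\le K<M$, every norm rule has $\mathcal E^{\rm w}\ge\phi$, where $\alpha=(M-K)/K$. Hence BN2 has the smallest worst-case floor among norm rules.

*Proof:* See Appendix B. ∎

**Theorem 3.** There is a universal constant $c>0$ such that, for BC-BN2 with $M\ge3$ and $K<K_c\le M$,

$$c\,\Psi\le\mathcal E^{\rm w}\le9\,\Psi,\qquad \Psi=\begin{cases}z^2,&z\le1,\\[2pt] z^{r/(r+1)}+\dfrac{K_c}{M}\,z,&z>1,\end{cases}$$

and

$$c\,\beta\min\{z^2,1\}\le\mathcal D^{\rm w}\le8\,\beta\min\{z^2,1\}.$$

Both lower bounds hold for full-batch diagonal quadratic losses in $\mathbb R^4$, for all admissible learning rates.

*Proof:* See Appendix C. ∎

**Remark 1.** The floor is zero when $K_c=K$, but its worst case is positive as soon as one candidate is discarded. Thus the vanishing gap stated in [1, Corollary 1] does not extend to BN2 or BC-BN2. The factor $\phi$ equals $\alpha^2/(1+2\alpha)$ at $\kappa=1$ and is asymptotic to $\alpha\sqrt\kappa$ as $\kappa\to\infty$.

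**Remark 2.** Fading reduces the bias. If $z>1$ and $M\ge K_cz^{1/(r+1)}$, then $\mathcal E^{\rm w}$ is of order $z^{r/(r+1)}$. For fixed $K$, discarding one, two or three candidates therefore costs $\kappa^{1/4}$, $\kappa^{1/3}$ or $\kappa^{3/8}$, compared with $\kappa^{1/2}$ for BN2.

**Remark 3.** With mini-batches, $\Gamma$ cannot be replaced by $\Gamma_0$. Take $r\ge1$, $\tau=1$ and batch size one. Give every device the same sample losses: a fraction $p\in(0,1/(2\beta))$ equal to $\frac12(\theta-1)^2$, and the rest equal to $\frac12\theta^2$. Then $\Gamma_0=0$ and $\theta^*=p$. Samples of the first kind have expected weight at most $\omega=\mathbb E[\min\{H,K\}]/K\in(p,1/2)$, where $H\sim\mathrm{Bin}(K_c,p)$, with equality when $\theta<1/2$. Starting from $0$, two applications of Lemma 3 below give $\theta(t)\to\omega\ne\theta^*$.

## V. Numerical Evaluation

The table evaluates the exact BN2 floor $\phi$ for $M=100$.

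| | $K=1$ | $K=5$ | $K=10$ | $K=20$ | $K=50$ |
|---|---|---|---|---|---|
| $\kappa=1$ | 49.3 | 9.26 | 4.26 | 1.78 | 0.33 |
| $\kappa=5$ | 153 | 29.0 | 13.6 | 5.85 | 1.25 |
| $\kappa=100$ | 900 | 172 | 81.4 | 35.9 | 8.65 |

The bound of [1] is plotted there for $M=100$, $\kappa=5$ and $\tau=3$. Under Assumption 2 it tends to $\kappa\Gamma_0(\tau-1)/\tau\approx3.33\,\Gamma_0$ for every $K$. With $K=5$ and full batches, BN2 can instead converge to a gap of $29\,\Gamma_0$. Using BC-BN2 with $K_c=10$ gives $\alpha=1$, and the floor is then at most $1.25\,\Gamma_0$.

## VI. Conclusions

For smooth strongly convex losses, we have determined the worst-case error floor of BN2 exactly and that of BC-BN2 up to a universal constant. For $K\ge3$, no other norm rule improves on BN2, whereas restricting the comparison to a few good channels lowers the exponent of $\kappa$.

Our upper bounds on the loss concern its time average. For the last iterate, we have determined only the order of the distance to the optimum. We have not analyzed the BN2-C policy of [1], nor the quantizer and the norm-proportional bandwidth allocation used in its experiments.

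## Appendix A: Proof of Theorem 1

By rescaling the losses and learning rates, we take $\mu=1$ and $L=\kappa$ in all appendices. In round $t$ we write $\theta=\theta(t)$, $e=e(t)=\theta-\theta^*$, $\gamma(t)=\rho\tau\eta(t)$, and

$$\ell_m=F_{m,t}-\min F_{m,t},\qquad g_m=\nabla\ell_m(\theta),\qquad\tilde g_m=-\frac{\Delta_m(t)}{\tau\eta(t)} .$$

Let $\bar\ell=\frac1M\sum_m\ell_m$. Then $\mathbb E[\bar\ell(\theta^*)]=\Gamma$ and $\mathbb E[\bar\ell(\theta)-\bar\ell(\theta^*)]=\mathbb E[F(\theta)]-F^*$. Smoothness gives $\|g_m\|^2\le2\kappa\ell_m(\theta)$. We also define

$$J=\sum_mw_m\langle g_m,e\rangle,\qquad S=\sum_mw_m\ell_m(\theta)+\tfrac12\|e\|^2,\qquad\delta=\max_m\big|\|\tilde g_m\|^2-\|g_m\|^2\big| .$$

**Lemma 1.** We have $\mathbb E[\delta]\le C\eta(t)$, and

$$\mathbb E[S]\le\mathbb E[J]+\beta\Gamma,\tag{3}$$

$$\mathbb E\|e(t+1)\|^2\le\mathbb E\|e(t)\|^2-2\gamma(t)\mathbb E[J]+C\eta(t)^2.\tag{4}$$

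Consequently, if $\mathbb E[F(\theta)]-F^*\le a\Gamma+b\,\mathbb E[J]+C\eta(t)$ for all $t$, with constants $a,b\ge0$, then $\mathcal E\le a\Gamma$.

*Proof:* See Appendix D. ∎

Let $\psi=1+\phi$. For $\alpha>0$, the number $\phi$ is the root in $(0,\alpha\kappa)$ of

$$\kappa\phi\psi=(\alpha\kappa-\phi)^2.\tag{5}$$

**Lemma 2.** Let $\alpha>0$, and let $\ell$ be $1$-strongly convex and $\kappa$-smooth with minimum $0$. For any points $\theta,\theta'$, put $e=\theta-\theta'$, $g=\nabla\ell(\theta)$ and $Q=\frac{\phi}{2\kappa}\|g\|^2+\frac\psi2\|e\|^2$. Then

$$\ell(\theta)-\psi\ell(\theta')\le\min\big\{\psi\langle g,e\rangle-Q,\ \ Q/\alpha\big\}.$$

*Proof:* See Appendix E. ∎

### 1) Upper bound

If $r=0$, then $w_m=1/M$ and convexity gives $\mathbb E[F(\theta)]-F^*\le\mathbb E[J]$, so $\mathcal E=0$.

Let $r\ge1$, and let $\mathcal R$ be the set of the $r=\alpha K$ rejected candidates. Apply Lemma 2 with $\theta'=\theta^*$, using its first bound for scheduled devices and its second for rejected ones:

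$$\sum_{m\in\mathcal M\cup\mathcal R}\big(\ell_m(\theta)-\psi\ell_m(\theta^*)\big)\le\psi\sum_{m\in\mathcal M}\langle g_m,e\rangle+K\Big(\frac1r\sum_{m\in\mathcal R}Q_m-\frac1K\sum_{m\in\mathcal M}Q_m\Big).$$

No rejected device has a larger $\|\tilde g_m\|$ than a scheduled one, so the last term is at most $C\delta$. Dividing by $K_c$ and averaging over the candidate set gives

$$\bar\ell(\theta)-\psi\bar\ell(\theta^*)\le(\psi/\beta)J+C\delta .$$

The left side has expectation $\mathbb E[F(\theta)]-F^*-\phi\Gamma$. Lemma 1 yields $\mathcal E\le\phi\Gamma$.

### 2) Tools for the examples

We call $\mathbb E[X(t+1)-X(t)\mid\text{past}]/\gamma(t)$ the *drift* of a process $X$. The following is a standard stochastic approximation fact.

**Lemma 3.** Let $X$ be a real adapted process with $|X(t+1)-X(t)|\le C\eta(t)$, and let $b>0$. If almost surely its drift is at most $b(a-X(t))+o(1)$, then $\limsup X(t)\le a$ almost surely. If instead the drift is at least $b(a-X(t))-o(1)$, then $\liminf X(t)\ge a$ almost surely.

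*Proof:* See Appendix D. ∎

Each loss in our examples is a sum of functions of single coordinates. Since $\eta(t)\le1/\kappa$, a local step moves each coordinate toward the minimizer of its function without overshooting. The update (1) takes convex combinations coordinatewise. So every coordinate stays in the smallest interval containing its initial value and these minimizers. In particular, the gradients are bounded, and the drift of $\theta$ is $-\mathbb E[\sum_mw_mg_m\mid\text{past}]+O(\eta(t))$.

A block $u\in\mathbb R^2$ of the model makes some updates large. At least two devices are *loud*. Their losses contain $\frac\kappa2\|u-u_m\|^2$ and agree in the remaining coordinates. The $u_m$ are the vertices of a regular polygon centered at $0$, or two opposite points. The losses of all other devices contain $\frac12\|u\|^2$. We claim that

$$u(t)\to0\quad\text{almost surely}.\tag{6}$$

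Put $c_h=(1-(1-\eta(t) h)^\tau)/(\tau\eta(t))$ for $h\in\{1,\kappa\}$, so that $c_h\ge1/\tau$ and $c_h\to h$. The $u$-part of $\tilde g_m$ is $c_\kappa(u-u_m)$ for a loud device and $c_1u$ otherwise. Among loud devices, a smaller $\langle u,u_m\rangle$ means a larger norm, and hence a weight at least as large. As $\sum u_m=0$, Chebyshev's sum inequality gives $\sum_{\rm loud}w_m\langle u,u_m\rangle\le0$. The drift of $\|u\|^2$ is therefore at most $-(2/\tau)\|u\|^2+o(1)$, and Lemma 3 proves (6).

### 3) Lower bound for $K\ge2$

Put $a=\alpha\kappa$ and $A=1+a>\psi$. Define $f$ by

$$f(0)=0,\qquad f'(x)=\min\{\kappa x,\ x+(\kappa-1)\psi\}.$$

This function is $1$-strongly convex and $\kappa$-smooth. Let $B=f'(A)=a-\phi+\kappa\psi$, and fix $b>B$. For $\theta=(x,u)$, take

$$F_m=\begin{cases}\frac12(x-A)^2+\frac\kappa2\|u-u_m\|^2,&K\text{ loud devices, with }\|u_m\|=b/\kappa,\\[2pt] f(x)+\frac12\|u\|^2,&M-K\text{ quiet devices}.\end{cases}\tag{7}$$

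From $\theta(0)=0$ we have $x(t)\in[0,A]$. By (6), $\|\tilde g_m\|\ge b-o(1)$ for loud devices and $\|\tilde g_m\|\le B+o(1)$ for quiet ones. Eventually only the loud devices are scheduled, and Lemma 3 gives $\theta(t)\to\theta_\infty=(A,0)$.

Since $(1-A)+\alpha f'(1)=0$, the optimum is $\theta^*=(1,0)$. Integrating $f'$ over $[1,A]$, we obtain

$$\frac{2M}K\big(F(\theta_\infty)-F^*\big)=\alpha\big[2aB-a^2-(\kappa-1)\phi^2\big]-a^2,\qquad\frac{2M}K\Gamma=\frac{b^2}\kappa+a^2+\alpha\kappa .\tag{8}$$

By (5), $\phi B=a(a-\phi)$, so $\phi B^2/\kappa=\alpha B(a-\phi)$. At $b=B$, (8) therefore gives

$$\frac{2M}{K}\big(F(\theta_\infty)-F^*-\phi\Gamma\big)=\alpha(a+\phi)\big[B-(a-\phi)-\kappa\psi\big]=0.$$

Letting $b\downarrow B$ proves the claim.

### 4) Lower bound for $K=1$

Use (7) with $u\in\mathbb R^N$ and one loud device. This device holds $2N$ samples and uses batch size one. Its offsets $u_m$ are the $N$ coordinate vectors multiplied by $\pm b\sqrt\tau/\kappa$. The mean of $\tau$ drawn offsets has expected squared norm $b^2/\kappa^2$, so (8) is unchanged.

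The $u$-part of the loud device's $\tilde g_m$ is $c_\kappa(u-v)$, where $v$ is a convex combination of the drawn offsets with deterministic coefficients. The law of $v$ is symmetric, and the device's weight $w$ is nondecreasing in $\|u-v\|$. Hence $\mathbb E[w\langle u,v\rangle\mid\text{past}]\le0$, and (6) follows as before.

With probability at least $1-\tau^2/N$, the drawn offsets are orthogonal, and then $\kappa\|v\|\ge b$. So eventually the loud device is scheduled with at least this probability, and the drift of $x$ is at least $A-x-(A+B)\tau^2/N-o(1)$. Lemma 3 gives $\liminf x(t)\ge A-(A+B)\tau^2/N$. Letting $N\to\infty$ and then $b\downarrow B$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Choose $(b_1,\dots,b_M)$ close to $(B,\dots,B)$ such that the rule returns a fixed set $\mathcal S$ in a neighborhood of this vector. Since $K\ge3$, there is a closed planar polygon with side lengths $b_m/\kappa$, $m\in\mathcal S$. Its sides are vectors $u_m$ that sum to zero.

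Use (7) with these vectors and with $\mathcal S$ as the loud set. For each quiet device, replace $f(x)$ by $f(x+b_m-B)$. Then $\|\nabla F_m(\theta_\infty)\|=b_m$ for all $m$, and $\theta_\infty=(A,0)$ minimizes $\sum_{m\in\mathcal S}F_m$.

Start at $\theta_\infty$. For small $\varepsilon$ and small learning rates, the rule schedules $\mathcal S$ whenever $\|\theta(t)-\theta_\infty\|\le\varepsilon$. In that case convexity gives

$$\mathbb E\big[\|\theta(t+1)-\theta_\infty\|^2\mid\text{past}\big]\le\|\theta(t)-\theta_\infty\|^2+C\eta(t)^2,$$

with $C$ independent of the learning rates. By Markov's inequality for the stopped process, the probability of ever leaving this ball is at most $C\varepsilon^{-2}\sum_t\eta(t)^2$.

Scaling the learning rates down and then letting $\varepsilon\to0$ gives $\mathcal E^{\rm w}\ge(F(\theta_\infty)-F^*)/\Gamma$. This ratio is continuous in $(b_m)$, and it equals $\phi$ at $(B,\dots,B)$ by Appendix A. ∎

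## Appendix C: Proof of Theorem 3

Let $\lambda=\min\{1,z^{-1/(r+1)}\}$. For $z>1$ we have $z\lambda=\lambda^{-r}=z^{r/(r+1)}$.

### 1) Upper bound on the floor

Equation (5) gives $\phi(1+\phi)\le z^2$, so $\phi\le\min\{z^2,z\}$. Theorem 1 therefore covers the case $\lambda>1/2$. Assume $\lambda\le1/2$, and call the lowest-ranked

$$n=\min\big\{M,\ \max\{2r,\lceil8r\lambda M/K_c\rceil\}\big\}$$

devices *low*.

We first bound the weight of a device that is not low. It is scheduled if it is a candidate and at least $r$ of the other candidates are low. Draw those $K_c-1$ candidates one at a time. Until $r$ low devices have appeared, each draw is low with conditional probability at least $(n-r)/M\ge n/(2M)$.

The draws contain $r$ disjoint blocks of length $\lfloor(K_c-1)/r\rfloor\ge K_c/(2r)$. Unless $r$ low devices have already appeared, a block produces one with conditional probability at least $1-\exp(-2\lambda)\ge\lambda$. Hence every device that is not low has $Mw_m\ge\beta\lambda^r$, and

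$$\frac1M\sum_{\text{not low}}\big(\ell_m(\theta)-\ell_m(\theta^*)\big)\le\frac{S}{\beta\lambda^r}.$$

For a low device, convexity gives

$$\ell_m(\theta)-\ell_m(\theta^*)\le\|g_m\|\|e\|\le\sqrt\kappa\Big(\frac{\|g_m\|^2}{2\kappa}+\frac{\|e\|^2}2\Big).$$

The weights are nondecreasing in rank, so the mean of $\|g_m\|^2$ over the low devices is at most $\sum_mw_m\|g_m\|^2+2\delta$. Adding the two groups,

$$\bar\ell(\theta)-\bar\ell(\theta^*)\le\Big(\frac{n\sqrt\kappa}M+\frac1{\beta\lambda^r}\Big)S+C\delta .$$

By (3), Lemma 1 and $n\le2r+8r\lambda M/K_c$, we conclude that

$$\mathcal E^{\rm w}\le\frac{\beta n\sqrt\kappa}{M}+\lambda^{-r}\le\frac{2K_c}{M}z+9z\lambda\le9\Psi .$$

### 2) Upper bound on the distance

By (3), $\mathbb E[J]\ge\frac12\mathbb E\|e\|^2-\beta\Gamma$, so (4) gives $\mathcal D\le2\beta\Gamma$.

For a second bound, note that $\ell_m(\theta)-\ell_m(\theta^*)$ is at most $\langle g_m,e\rangle-\frac12\|e\|^2$, and also at most $\alpha\|g_m\|^2+\|e\|^2/(4\alpha)$. Use the former for scheduled devices and the latter for rejected ones. Dividing the sum by $K$ and averaging over the candidate set gives

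$$\beta\big(\bar\ell(\theta)-\bar\ell(\theta^*)\big)\le J-\tfrac14\|e\|^2+\alpha^2\sum_mw_m\|g_m\|^2+C\delta\le J-\tfrac14\|e\|^2+2z^2S+C\delta .$$

The left side has nonnegative expectation. By (3),

$$(1+2z^2)\,\mathbb E[J]\ge\tfrac14\mathbb E\|e\|^2-2z^2\beta\Gamma-C\eta(t),$$

and (4) gives $\mathcal D\le8z^2\beta\Gamma$.

### 3) The example

Let

$$k=\max\{2,\lceil M/(3\beta)\rceil\},\qquad n=\max\{\lceil r/3\rceil,\lfloor r\lambda M/(6K_c)\rfloor\},$$

and put $s=k/M$, $\nu=n/M$ and $D=\sqrt\kappa-1$. Since $M\ge3$ and $\beta\le M$, we have $s\le2/3$ and $1/3\le\beta s\le2$. Also $n\le\lceil M/3\rceil$, so $k+n\le M$. For $\theta=(x,y,u)$ and $\|u_m\|=2/\sqrt\kappa$, take

$$F_m=\begin{cases}\frac12(x-1)^2+\frac\kappa2(y-\kappa^{-1/2})^2+\frac\kappa2\|u-u_m\|^2,&k\text{ loud devices},\\[2pt] \frac12x^2+\frac\kappa2y^2+\frac12\|u\|^2,&M-k-n\text{ middle devices},\\[2pt] \frac{\sqrt\kappa}2x^2+\frac12y^2+\frac12\|u\|^2,&n\text{ quiet devices}.\end{cases}$$

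Then $0<\Gamma\le F(0)=3s$. The curvature of $F$ in $x$ is $h=1+\nu D$, and the optimal value of $x$ is $x^*=s/h$.

Let $\omega$ be the total weight of the top $k$ ranks, and $\omega'$ that of the bottom $n$ ranks. From $\theta(0)=0$ we have $x\in[0,1]$ and $y\in[0,\kappa^{-1/2}]$. By (6), $\|\tilde g_m\|^2$ is at least $4\kappa-o(1)$ for loud devices and at most $\kappa+1+o(1)$ for the others. So the loud devices eventually hold the top $k$ ranks.

From then on, up to $o(1)$, the drift of $x$ is at most $\omega-x$ and the drift of $y$ is at least $\kappa(\omega\kappa^{-1/2}-y)$. Hence $\limsup x\le\omega$ and $\liminf y\ge\omega\kappa^{-1/2}$.

The squared gradient norm of a middle device exceeds that of a quiet one by $(\kappa-1)[(\kappa+1)y^2-x^2]$. The lower limit of this difference is at least $(\kappa-1)\omega^2/\kappa$. For $\kappa>1$, the quiet devices therefore eventually hold the bottom $n$ ranks, and the drift of $x$ is $\omega-(1+\omega'D)x+o(1)$. The same formula holds for $\kappa=1$, where $D=0$. By Lemma 3,

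$$x(t)\to x_\infty=\frac{\omega}{1+\omega'D}\quad\text{almost surely}.\tag{9}$$

### 4) Estimating the limit

Let $H$ be the number of loud candidates, so that $\omega=\mathbb E[\min\{H,K\}]/K$. For $1\le H\le K_c$, convexity gives $\max\{1,H/K\}\le1+\alpha(H-1)/(K_c-1)$. We also have $\mathbb E[H]=K_cs$ and $\mathbb E[H(H-1)]\le K_c(K_c-1)s^2$. By the Cauchy–Schwarz inequality,

$$(K_cs)^2\le\mathbb E[\min\{H,K\}]\;\mathbb E[H\max\{1,H/K\}]\le K\omega\cdot K_cs(1+\alpha s).$$

Thus

$$\frac\omega s\ge1+\frac{\alpha(1-s)}{1+\alpha s}\ge1+\frac\alpha9.\tag{10}$$

Let $H'$ be the number of quiet candidates, so that $\omega'=\mathbb E[(H'-r)^+]/K$. If $n\le r$, then $\omega'=0$. Otherwise $\nu\le r\lambda/(6K_c)$. Using $(H'-r)^+\le\binom{H'}{r+1}$ and $\beta\le r+1$, we get

$$\omega'\le\frac1K\binom{K_c}{r+1}\nu^{r+1}\le\binom{K_c-1}{r}\nu^{r+1}\le\nu\Big(\frac{3K_c\nu}r\Big)^r\le\frac{\nu\lambda^r}2 .$$

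In both cases,

$$\omega'\le\nu/2,\qquad\omega'D\le z\lambda^{r+1}/12\le1/12.\tag{11}$$

Put $Z=\beta h-1=\alpha+\beta\nu D$. By (9)–(11),

$$\frac{x_\infty}{x^*}=\frac\omega s\Big(1+\frac{(\nu-\omega')D}{1+\omega'D}\Big)\ge\Big(1+\frac\alpha9\Big)\Big(1+\frac{\nu D}3\Big)\ge1+\frac Z{27}.$$

Now $F(\theta)-F^*\ge\frac h2(x-x^*)^2$, $\Gamma\le3s$ and $\beta s\ge1/3$. Bounded convergence gives

$$\frac{\mathcal E}\Gamma\ge\frac1{18\cdot27^2}\,\frac{Z^2}{1+Z},\qquad\frac{\mathcal D}\Gamma\ge\frac\beta{9\cdot27^2}\Big(\frac Z{1+Z}\Big)^2.\tag{12}$$

Finally, $n\ge\max\{r/3,\ r\lambda M/(12K_c)\}$, so

$$Z\ge\sqrt\kappa\min\{\alpha,\beta\nu\}\ge z\max\Big\{\frac{K_c}{3M},\frac\lambda{12}\Big\}\ge\frac1{15}\Big(z\lambda+\frac{K_c}Mz\Big).$$

This is at least $z/15$ when $z\le1$, and at least $\Psi/15\ge1/15$ when $z>1$. Substituting into (12) proves both lower bounds. ∎

## Appendix D: Proofs of Lemmas 1 and 3

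*Lemma 1.* Strong convexity gives $\ell_m(\theta)+\frac12\|e\|^2\le\langle g_m,e\rangle+\ell_m(\theta^*)$. Multiplying by $w_m$, summing, using (2) and taking expectations proves (3).

The datasets are finite and the gradients are Lipschitz. So all gradients computed in round $t$ have norm at most $C(1+\|e\|)$, and the local models stay within $C\eta(t)(1+\|e\|)$ of $\theta$. It follows that

$$\|\tilde g_m-g_m\|\le C\eta(t)(1+\|e\|),\qquad\delta\le C\eta(t)(1+\|e\|^2).$$

Given the past and the mini-batches, the step in (1) has mean $-\gamma(t)\sum_mw_m\tilde g_m$. Therefore

$$\mathbb E\|e(t+1)\|^2\le\mathbb E\|e\|^2-2\gamma(t)\mathbb E[J]+C\eta(t)^2\big(1+\mathbb E\|e\|^2\big).$$

Since $\mathbb E[J]\ge\frac12\mathbb E\|e\|^2-\beta\Gamma$ and $\eta(t)\to0$, the sequence $\mathbb E\|e(t)\|^2$ is bounded. This proves (4) and the bound on $\mathbb E[\delta]$. Summing (4) gives $\sum_{t<T}\eta(t)\mathbb E[J]\le C$ for all $T$. The last claim now follows from Assumption 2. ∎

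*Lemma 3.* Let $G(t)$ be the drift, and let $W(t)=X(t+1)-X(t)-\gamma(t)G(t)$. The $W(t)$ are martingale differences of size $O(\eta(t))$, so $\sum_tW(t)$ converges almost surely. Put $Y(t)=X(t)+\sum_{j\ge t}W(j)$. Then $Y(t)-X(t)\to0$, and

$$Y(t+1)-a=Y(t)-a+\gamma(t)G(t)\le(1-b\gamma(t))(Y(t)-a)+o(\gamma(t)).$$

Since $\gamma(t)\to0$ and $\sum_t\gamma(t)=\infty$, we get $\limsup Y(t)\le a$. The second statement follows by considering $-X$. ∎

## Appendix E: Proof of Lemma 2

Let $V=\ell(\theta)-\psi\ell(\theta')$. The first bound follows from $\ell(\theta')\ge\ell(\theta)-\langle g,e\rangle+\frac12\|e\|^2$ and $\ell(\theta)\ge\|g\|^2/(2\kappa)$.

For the second bound, recall that a convex $\Lambda$-smooth function $q$ satisfies [12, Theorem 2.1.5]

$$q(\theta')\ge q(\theta)+\langle\nabla q(\theta),\theta'-\theta\rangle+\frac1{2\Lambda}\|\nabla q(\theta)-\nabla q(\theta')\|^2.$$

Apply this to $q=\ell-\frac12\|\cdot\|^2$ with $\Lambda=\kappa-1$. Let $p=\nabla\ell(\theta')$, so that $\ell(\theta')\ge\|p\|^2/(2\kappa)$. We obtain

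$$2V\le\|g\|^2-\|g-e\|^2-\frac{\|g-e-p\|^2}{\kappa-1}-\frac{\|p\|^2}{\kappa/\phi}.$$

For $\kappa=1$, the third term is absent and $p=g-e$.

We now use twice the inequality $\|v_1\|^2/s_1+\|v_2\|^2/s_2\ge\|v_1+v_2\|^2/(s_1+s_2)$, valid for $s_1,s_2>0$. Applied to the last two terms, it gives

$$2V\le\|g\|^2-\Big(1+\frac{\phi}{\kappa\psi-\phi}\Big)\|g-e\|^2=\|g\|^2-\frac{\|g-e\|^2}{1-\phi/(\kappa\psi)}.$$

Applied again, it gives

$$\frac{\|g-e\|^2}{1-\phi/(\kappa\psi)}+\frac{\|e\|^2}{\alpha/\psi}\ge\frac{\|g\|^2}{1+(\alpha\kappa-\phi)/(\kappa\psi)}=\Big(1-\frac\phi{\alpha\kappa}\Big)\|g\|^2,$$

where the equality uses $(\alpha\kappa-\phi)/(\kappa\psi)=\phi/(\alpha\kappa-\phi)$, which is (5). Combining the two displays,

$$2V\le\frac\phi{\alpha\kappa}\|g\|^2+\frac\psi\alpha\|e\|^2=\frac{2Q}\alpha .\qquad∎$$
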